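# A SQUARE-ROOT LAW FOR HARD AND SOFT GROUPS IN ESTIMATING GENERALIZED DEMOGRAPHIC PARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generalized demographic parity (GDP) is estimated by sorting $N$ samples into groups of the sensitive attribute, with one-hot (hard) or fractional (soft) memberships. We determine the largest advantage that soft groups can have when the groups are nonrandom and fixed in advance. Take any atomless attribute distribution and any class of models that includes a fair coin. If a soft grouping has worst-case mean squared error $\epsilon\ge 1/N$, then some hard grouping has error $O(\sqrt\epsilon)$. We construct classes on which this square root is necessary up to a constant factor. Further examples, with polynomially small errors, come arbitrarily close to the exponent $1/2$. For uniform attributes and Hölder smoothness of order at most two, in contrast, the ordinary histogram has the best rate among all groupings. In one dimension its rate is $N^{-2/3}$ for Lipschitz models and $N^{-4/5}$ for models with a Lipschitz derivative. No grouping improves on $N^{-4/5}$, even for sinusoids.

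## 1 INTRODUCTION

Auditing a predictor for a continuous sensitive attribute, such as age, requires deciding which individuals to pool. Jiang et al. (2022) measure unfairness by GDP, the mean absolute difference between the local and global prediction averages, and give two estimators. The histogram estimator puts each sample in one group. The kernel estimator spreads each sample over many groups. Their Theorem 3 bounds the mean squared errors by $O(N^{-2/3})$ and $O(N^{-4/5})$, and they conclude that the soft strategy is better. They leave lower bounds and compositional attributes for future work.

Two upper bounds do not establish a separation. They also leave open whether other groups, or other classes of models, could produce a much larger one. We therefore ask:

> ***How much more accurate can soft groups be than hard groups?***

We allow arbitrary memberships and arbitrary cells, provided that they are nonrandom and chosen before the data are seen. Our contributions are as follows.

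- **A universal limit.** For an atomless attribute distribution and any class containing a fair coin, softness can at most square the error, up to a constant and the parametric term $1/N$ (Theorem 1).
- **A matching example.** An erasure construction attains this limit up to a constant. For polynomially small errors it attains every exponent above $1/2$ along a sequence of sample sizes (Theorem 2).
- **No advantage on Hölder classes.** For uniform attributes in any dimension and smoothness at most two, the histogram is rate-optimal among all estimators that are convex in the predictions (Theorem 3). Further smoothness helps no grouping (Theorem 4). The gap between $N^{-2/3}$ and $N^{-4/5}$ thus comes from different smoothness assumptions.

## 2 RELATED WORK

**Estimating absolute deviations.** Expected calibration error has a form similar to GDP, and it too has soft estimators (Karandikar et al., 2021; Błasiok & Nakkiran, 2024). Futami & Fujisawa (2024) analyze its histogram estimator under a Lipschitz condition. Popordanoska et al. (2022) observe similar convergence for kernel and binned estimators in experiments. Second-order loss under fine quantization is classical for smooth divergences (Poor, 1988). In Gaussian white noise, estimators of an $L_1$ norm can beat the plug-in rate by a logarithmic factor (Lepski et al., 1999; Han et al., 2020). Our lower bound in Theorem 3 uses convexity and loses no logarithm.

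**Removing randomization.** A soft grouping is a Markov kernel from attributes to groups. Dvoretzky, Wald & Wolfowitz (1951) replace a kernel with finitely many outputs by a partition, while preserving finitely many atomless measures. Theorem 1 builds on this result but controls all bounded functions at once, together with the sampling error. Channel simulation represents a kernel by a *random* partition (Li & El Gamal, 2018), with recent bounds for Rényi costs (Hill et al., 2025; Flamich et al., 2026). It does not provide one partition that serves every model. Our reduction in the number of groups uses the empirical method for zonoids (Schechtman, 1987; Bourgain et al., 1989). We know of no earlier comparison of the optimal hard and soft errors over arbitrary classes.

## 3 GDP AND GROUP STRATEGIES

Let the attribute $S$ have a fixed law $\mu$ on a standard Borel space. Norms and inner products of functions refer to $\mu$. A *model* $P$ is a joint law of $S\sim\mu$ and a prediction $\hat Y\in[0,1]$. Write
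$$m(s)=\mathbb E[\hat Y\mid S=s],\qquad m_{avg}=\mathbb E\hat Y,\qquad f_P=m-m_{avg},\qquad \Delta(P)=\|f_P\|_1 .$$
Thus $\Delta(P)$ is the GDP. The *fair coin* is the model in which $\hat Y$ is Bernoulli$(1/2)$ and independent of $S$. A class $\mathcal P$ of models is *admissible* if it contains the fair coin.

**Groupings.** A *grouping* consists of a $\sigma$-finite measure space $(G,\nu)$ and jointly measurable memberships $w_g(s)\ge0$ with $\int w_g(s)\,d\nu(g)=1$ for every $s$. Given i.i.d. samples $(S_n,\hat Y_n)_{n\le N}$ with average prediction $\bar Y$, its estimator is
$$\hat\Delta_w=\int\Big|\frac1N\sum_{n=1}^N w_g(S_n)(\hat Y_n-\bar Y)\Big|\,d\nu(g).$$
A grouping is *hard* if its memberships are the indicators of a countable partition $\Pi$, with counting measure $\nu$. Equal bins give the histogram estimator of Jiang et al. (2022). Translates of a smoothing kernel give their kernel estimator, except that they discard group centers outside $[0,1]$.

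For an estimator $T$, put
$$Err(T)=\sup_{P\in\mathcal P}\mathbb E_P|T-\Delta(P)|^2 .$$
Let $Err_{soft}$ and $Err_{hard}$ be the infima of $Err(\hat\Delta_w)$ over all groupings and over hard groupings. The grouping may depend on $\mu$, $\mathcal P$ and $N$, but not on the sample.

**Two sources of error.** Disparities of opposite signs cancel within a group, and small groups are noisy. We measure these effects by
$$B_w(f)=\|f\|_1-\int|\langle w_g,f\rangle|\,d\nu(g),\qquad V(w)=\frac1N\int\mathbb E\Big(\sum_n w_g(S_n)^2\Big)^{1/2}d\nu(g).$$
The triangle inequality shows that $0\le B_w(f)\le\|f\|_1$ and that $B_w$ is $2$-Lipschitz on $L_1(\mu)$. For a partition,
$$B_\Pi(f)=2\sum_{C\in\Pi}\min\Big\{\int_Cf^+d\mu,\ \int_Cf^-d\mu\Big\},\tag{1}$$
and refining $\Pi$ does not increase this quantity.

**Lemma 1.** *Let $\mathcal P$ be admissible and put $Q(w)=\sup_{P\in\mathcal P}B_w(f_P)+V(w)$. For universal constants $c,C>0$,*
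$$c\,Q(w)\le Err(\hat\Delta_w)^{1/2}+N^{-1/2}\le C\,Q(w).$$

**Lemma 2.** *Every grouping has $N^{-1/2}\le V(w)\le1$. A partition with $K$ cells has $V\le\sqrt{K/N}$. For any jointly measurable family of sets $U_g$,*
$$V(w)\ge\int\frac{\langle w_g,\mathbf 1_{U_g}\rangle}{\sqrt{1+N\mu(U_g)}}\,d\nu(g).$$

Both lemmas are proved in Appendix E.

## 4 THE LARGEST ADVANTAGE OF SOFT GROUPS

**Theorem 1** (Square-Root Law). *Let $\mu$ be atomless. For every $N$ and every grouping $w$, there is a finite partition $\Pi$, depending only on $\mu$, $w$ and $N$, such that*
$$V(\Pi)\le\sqrt{3V(w)},\qquad B_\Pi(f)\le4\sqrt{B_w(f)}+44\sqrt{V(w)}\tag{2}$$
*for all measurable $f$ with $|f|\le1$. Consequently, for a universal constant $C$ and every admissible class,*
$$Err_{soft}\le Err_{hard}\le C\,(Err_{soft}+1/N)^{1/2}.$$

Appendix A contains the proof. The difficulty is that $f$ may be chosen after $\Pi$ and may have arbitrarily fine structure. If $B_w(f)$ is small, however, most of the mass of $|f|$ lies at points whose groups nearly agree on a sign. These regions are controlled by a totally bounded family of functions, which one partition can handle.

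**Theorem 2** (Sharpness). *Let $\mu$ be uniform on $[0,1]$.*

*(a) There are $c>0$, sample sizes $N_i\to\infty$ and admissible classes $\mathcal P_i$ for which $Err_{soft}\to0$ and*
$$Err_{hard}\ge c\,(Err_{soft}+1/N_i)^{1/2}.$$

*(b) For every $\epsilon>0$, there are $\alpha\in(0,1)$ and a single admissible class such that, for infinitely many $N$,*
$$Err_{soft}\le N^{-\alpha},\qquad Err_{hard}\ge N^{-(1/2+\epsilon)\alpha}.$$

The construction is in Appendix B. For (a), treat the digits of $S$ as a compositional attribute, and let one unknown digit determine the sign of the disparity. To keep sampling noise low, a grouping must ignore a fraction of order $\delta$ of the digits. A partition then hides some disparity of size of order $\delta$ completely. A soft grouping that ignores all digits equally often hides only a $\delta$-fraction of it, which is of order $\delta^2$.

The errors in (a) are polylogarithmically small in $N_i$, and our $\alpha$ in (b) tends to zero with $\epsilon$. The lower bounds concern fixed partitions. The soft grouping in the example is itself an average of partitions.

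## 5 ANALYSIS ON SMOOTH MODELS

The classes in Theorem 2 have no uniform smoothness. We now return to the setting of Jiang et al. (2022), allowing $d$ attributes $S\in[0,1]^d$.

Fix $L>0$. For $0<\beta\le1$, let $\mathcal P_\beta$ contain all models with $|m(s)-m(s')|\le L|s-s'|^\beta$. For $1<\beta\le2$, require instead that $|\nabla m|\le L$ and $|\nabla m(s)-\nabla m(s')|\le L|s-s'|^{\beta-1}$.

**Theorem 3** (Optimality of the Histogram). *Let $0<\beta\le2$ and $h=1/\lceil N^{1/(2\beta+d)}\rceil$.*

*(a) If $\mu$ has a bounded density, the histogram with cubes of side $h$ has $Err\le CN^{-2\beta/(2\beta+d)}$ on $\mathcal P_\beta$.*

*(b) Let $\mu$ be uniform and $N$ large. Suppose that $T$ is a convex function of $(\hat Y_1,\dots,\hat Y_N)\in[0,1]^N$ for each value of $(S_1,\dots,S_N)$. Then $Err(T)\ge cN^{-2\beta/(2\beta+d)}$ on $\mathcal P_\beta$.*

*The constants depend only on $\beta$, $d$, $L$ and the density bound.*

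The proof is in Appendix C. Part (b) covers every grouping. It also covers the kernel estimator exactly as Jiang et al. (2022) define it, with any bandwidth that depends only on the attributes. Their $N^{-4/5}$ bound, whose proof uses second derivatives, therefore cannot hold uniformly under the Lipschitz condition alone. When second derivatives are bounded, part (a) gives $N^{-4/5}$ for the histogram too.

**Theorem 4** (Saturation of All Groupings). *Let $\mu$ be uniform on $[0,1]^d$ and fix $0<a\le1/2$. Suppose that an admissible class contains, for each $j\le d$ and $t\in[0,1]$, a model with*
$$m(s)=\tfrac12+a\cos 2\pi(s_j-t).$$
*Then $Err_{soft}\ge c(a,d)\,N^{-4/(4+d)}$ for all large $N$.*

Appendix D gives the proof. To preserve every shift of a sinusoid, the groups must be localized, and localized groups contain few samples.

## 6 CONCLUSION

For fixed groupings, atomless attributes and admissible classes, soft memberships can square the GDP estimation error and can do no more, up to constants and the parametric term. On Hölder classes with uniform attributes, they do not improve the rate.

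## A PROOF OF THEOREM 1

Throughout the appendices, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs. We use two published results.

- **Contraction** (Ledoux & Talagrand, 1991, Section 4.2). For bounded $\mathcal T\subset\mathbb R^K$, we have $\mathbb E\sup_{t\in \mathcal T}\sum_i\varepsilon_i|t_i|\le\mathbb E\sup_{t\in \mathcal T}\sum_i\varepsilon_it_i$.
- **Purification** (Dvoretzky et al., 1951). Let $\mu$ be atomless, let measurable $v_0,\dots,v_K\ge0$ sum to one, and let $H_0\subset L_1(\mu)$ be finite. There is a partition $C_0,\dots,C_K$ with $\int_{C_i}h\,d\mu=\langle v_i,h\rangle$ for all $i$ and all $h\in H_0$.

Write $V=V(w)$, $\eta=\sqrt V$ and $K=\lceil NV\rceil$. If $\eta>1/2$, the one-cell partition satisfies (2), so assume $\eta\le1/2$. We construct a partition with at most $K+1\le3NV$ cells. Lemma 2 then gives the first inequality in (2).

**Step 1: truncate the memberships.** Let $\lambda_g=\mathbb E(\sum_nw_g(S_n)^2)^{1/2}$, so that $\int\lambda_g\,d\nu=NV$. Put $w'_g=w_g\mathbf 1\{w_g\le4\lambda_g\}$. We may restrict attention to groups with $0<\lambda_g<\infty$.

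By Markov's inequality, all the values $w_g(S_n)$ are at most $4\lambda_g$ with probability at least $3/4$. Summing over the disjoint events that only the $n$th value exceeds this level gives
$$\lambda_g\ge\tfrac34N\|w_g-w'_g\|_1 .$$

Next, $X=\sum_nw'_g(S_n)^2$ has mean $x=N\|w'_g\|_2^2$ and variance at most $16\lambda_g^2x$. If $x>128\lambda_g^2$, Chebyshev's inequality gives $\Pr(X\ge x/2)\ge1/2$. Then $\lambda_g\ge\mathbb E\sqrt X>4\lambda_g$, which is impossible. Hence $x\le128\lambda_g^2$, and
$$\int\|w_g-w'_g\|_1\,d\nu\le\tfrac43V,\qquad A:=\int\|w'_g\|_2\,d\nu\le12V\sqrt N.\tag{3}$$
Since $V\le1/4$, the first bound also shows that $A>0$.

**Step 2: keep finitely many groups.** Draw $g_1,\dots,g_K$ independently with $\nu$-density $\|w'_g\|_2/A$. Set
$$v_i=\frac{A\,w'_{g_i}}{K\|w'_{g_i}\|_2}.$$
Then $\|v_i\|_2=A/K$ and $\mathbb E\sum_iv_i\le1$ pointwise. By independence,
$$\mathbb E\Big\|\Big(\sum_iv_i-1\Big)^+\Big\|_1\le\mathbb E\Big\|\sum_i(v_i-\mathbb Ev_i)\Big\|_2\le\frac A{\sqrt K}.$$
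Also, $\mathbb E\sum_i|\langle v_i,h\rangle|=\int|\langle w'_g,h\rangle|\,d\nu$. Symmetrization and contraction give
$$\mathbb E\sup_{|h|\le1}\Big[\int|\langle w'_g,h\rangle|\,d\nu-\sum_i|\langle v_i,h\rangle|\Big]\le2\,\mathbb E\Big\|\sum_i\varepsilon_iv_i\Big\|_1\le\frac{2A}{\sqrt K}.$$
The supremum is measurable because $L_2(\mu)$ is separable. Fix an outcome in which the two random quantities just bounded sum to at most $3A/\sqrt K\le36\eta$.

Define a grouping by $\tilde v_i=v_i/\max\{1,\sum_jv_j\}$ for $1\le i\le K$, and $\tilde v_0=1-\sum_{i\ge1}\tilde v_i$. Note that $\sum_{i\ge1}\|v_i-\tilde v_i\|_1=\|(\sum_iv_i-1)^+\|_1$. Together with (3), this yields
$$B_{\tilde v}(h)\le B_w(h)+38\eta\qquad\text{for all }|h|\le1.\tag{4}$$

**Step 3: purify the regions of near agreement.** For measurable $\sigma:G\to\{\pm1\}$, let
$$u_\sigma(s)=\int\sigma_gw_g(s)\,d\nu(g)\in[-1,1].$$
These functions form a totally bounded subset of $L_1(\mu)$. Indeed, $w\in L_1(\nu\otimes\mu)$ can be approximated to any accuracy by a finite sum $\sum_ja_j(g)b_j(s)$. To the same accuracy, every $u_\sigma$ is approximated by an element of a fixed bounded subset of the span of the $b_j$.

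For $\eta\le\delta\le1/2$, define
$$\phi_\delta(u)=\operatorname{sign}(u)\min\{1,(|u|-1+2\delta)^+/\delta\}.$$
This function vanishes when $|u|\le1-2\delta$ and equals $\operatorname{sign}(u)$ when $|u|\ge1-\delta$. It is jointly Lipschitz in $(\delta,u)\in[\eta,1/2]\times[-1,1]$. Therefore the family $H$ of all functions $\phi_\delta\circ u_\sigma$ is totally bounded too. For $h=\phi_\delta\circ u_\sigma$,
$$B_w(h)\le\|h\|_1-\langle u_\sigma,h\rangle=\int|h|(1-|u_\sigma|)\,d\mu\le2\delta .$$

Apply purification to $\tilde v$ and a finite $\eta$-net $H_0$ of $H$. The resulting partition $\Pi$ satisfies $B_\Pi=B_{\tilde v}$ on $H_0$. Both functionals are $2$-Lipschitz, so they differ by at most $4\eta$ on $H$. By (4),
$$B_\Pi(\phi_\delta\circ u_\sigma)\le2\delta+42\eta\qquad\text{for all }\sigma\text{ and all }\delta\in[\eta,1/2].\tag{5}$$

**Step 4: pass to an arbitrary function.** Let $|f|\le1$ and $\delta=\max\{\eta,\sqrt{B_w(f)}\}$. If $\delta>1/2$, the second inequality in (2) is trivial. Otherwise choose $\sigma_g$ to be the sign of $\langle w_g,f\rangle$, with $+1$ at zero. Then
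$$B_w(f)=\int|f|\,\big(1-u_\sigma\operatorname{sign}f\big)\,d\mu .$$
The integrand is nonnegative. Hence the set $E=\{f\ne0,\ u_\sigma\operatorname{sign}f<1-\delta\}$ satisfies $\|f\mathbf 1_E\|_1\le B_w(f)/\delta$.

Let $h=\phi_\delta\circ u_\sigma$. Outside $E$, we have $h=\operatorname{sign}f$ wherever $f\neq0$. Thus $f^\pm\le h^\pm+|f|\mathbf 1_E$. By (1) and (5),
$$B_\Pi(f)\le B_\Pi(h)+\frac{2B_w(f)}\delta\le4\sqrt{B_w(f)}+44\eta .$$

This proves (2), and hence $Q(\Pi)\le50\sqrt{Q(w)}$ for every class. Applying Lemma 1 to $\Pi$ and $w$, and taking the infimum over $w$, completes the proof. $\square$

## B PROOF OF THEOREM 2

### B.1 CONSTRUCTION

For integers $M\ge2$ and $\ell\ge1$, set
$$D=4\ell M,\qquad q=6M^2,\qquad b=\tfrac14(16M)^{-\ell},\qquad r=M^{-\ell}b,\qquad N=q^{D-4\ell}/r^2 .$$
The number $N$ is an integer. Let $x(s)=(x_1(s),\dots,x_D(s))$ be the first $D$ base-$q$ digits of $s$.

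A *test* consists of an $\ell$-element set $I\subset[D]$ and maps $\sigma_i:\{0,\dots,q-1\}\to\{\pm1\}$ for $i\in I$. It defines two sets
$$A^\pm=\{s:\sigma_i(x_i(s))=\pm1\text{ for all }i\in I\}.$$
Consider all measurable $f$ that satisfy, for some test,
$$\int f\,d\mu=0,\qquad|f|\le\tfrac12,\qquad\|f\|_1\le b,\qquad\{f>0\}\subset A^+,\qquad\{f<0\}\subset A^- .$$
Let $\mathcal P_{M,\ell}$ consist of the corresponding models $\hat Y\mid S\sim\text{Bernoulli}(1/2+f(S))$. Each has $f_P=f$, and $f=0$ gives the fair coin.

### B.2 A SOFT GROUPING WITH $Q\le2r$

For $J\subset[D]$ of size $4\ell$, let $\Pi_J$ be the partition determined by the digits outside $J$. It has $q^{D-4\ell}$ cells, so $V(\Pi_J)\le r$.

Take one group for every pair $(J,C)$ with $C\in\Pi_J$, with membership $\mathbf 1_C/\binom D{4\ell}$. Then $B_w$ and $V(w)$ are the averages over $J$ of $B_{\Pi_J}$ and $V(\Pi_J)$.

If $I\not\subset J$, no cell of $\Pi_J$ meets both $A^+$ and $A^-$, so $B_{\Pi_J}(f)=0$. The fraction of sets $J$ that contain $I$ is at most $(4\ell/D)^\ell=M^{-\ell}$. Therefore $B_w(f)\le M^{-\ell}b=r$, and $Q(w)\le2r$.

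### B.3 EVERY PARTITION HAS $Q\ge b/4$

The points whose digit strings lie within Hamming distance $2\ell$ of a given string have measure at most
$$\binom D{2\ell}q^{2\ell-D}\le(2eMq)^{2\ell}q^{-D}\le M^{-2\ell}q^{4\ell-D}=\frac1{Nb^2}.\tag{6}$$
Fix a partition $\Pi$ and ignore its null cells. Call a cell *small* if its measure is below $2/(Nb^2)$. If the small cells have total measure at least $1/2$, Lemma 2 with $U_C=C$ gives
$$V(\Pi)\ge\tfrac12(1+2/b^2)^{-1/2}\ge b/4 .$$

Otherwise, choose a cell with probability equal to its measure, and draw $S,S'$ independently and uniformly from it. By (6), their strings differ in more than $2\ell$ positions with probability at least $1/4$.

Now choose a test uniformly at random, independently of $S$ and $S'$. For such a pair, all positions in $I$ are positions of disagreement with probability at least $(\ell/D)^\ell=(4M)^{-\ell}$. Given this, the random maps $\sigma_i$ put $S$ in $A^+$ and $S'$ in $A^-$ with probability $4^{-\ell}$. The product of the three bounds is $b$. Hence some test satisfies
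$$\sum_{C\in\Pi}\frac{\mu(C\cap A^+)\,\mu(C\cap A^-)}{\mu(C)}\ge b .$$

For that test, let $t_C=\min\{\mu(C\cap A^+),\mu(C\cap A^-)\}$. The last inequality implies $t:=\sum_Ct_C\ge b$. Define
$$f=\frac b{2t}\sum_{C:\,t_C>0}t_C\left(\frac{\mathbf 1_{C\cap A^+}}{\mu(C\cap A^+)}-\frac{\mathbf 1_{C\cap A^-}}{\mu(C\cap A^-)}\right).$$
This function has $|f|\le1/2$, $\|f\|_1=b$, the required signs, and integral zero on every cell. It therefore defines a model in $\mathcal P_{M,\ell}$ with $B_\Pi(f)=b$.

### B.4 CHOICE OF PARAMETERS

We have $N^{-1/2}\le r=M^{-\ell}b$. Once $M^\ell$ exceeds a universal constant, Lemma 1 therefore gives
$$Err_{soft}+1/N\le Cr^2,\qquad Err_{hard}\ge cb^2 .\tag{7}$$

For (a), take $\ell=1$ and let $M\to\infty$. Then $r=64b^2\to0$, and (7) is the claim.

For (b), fix $M$ so that
$$\theta:=\frac{\log(16M)}{\log(16M^2)}<\frac12+\epsilon .$$
Take $\ell_i=i!$, with corresponding parameters $D_i,b_i,r_i,N_i$, and let $\mathcal P=\bigcup_i\mathcal P_{M,\ell_i}$. The logarithms of $1/b$, $1/r$ and $N$ are increasing affine functions of $\ell$. So there is $\alpha_0\in(0,1)$ with
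$$r_i^2=N_i^{-\alpha_0+o(1)},\qquad b_i^2=N_i^{-\theta\alpha_0+o(1)}.$$
Since $\mathcal P\supset\mathcal P_{M,\ell_i}$, we still have $Err_{hard}\ge cb_i^2$ at sample size $N_i$ for large $i$.

For the soft bound, use the grouping of Section B.2 at stage $i$, but refine each $\Pi_J$ by the first $D_{i-1}$ digits. There are three kinds of models to check:

- Models from earlier stages have $B_w=0$, because their sets $A^\pm$ are unions of cells.
- Models from stage $i$ still have $B_w\le r_i$.
- Models from later stages have $B_w\le b_{i+1}\le r_i$.

Finally, $V(w)\le q^{D_{i-1}/2}r_i=N_i^{o(1)}r_i$. Thus $Err_{soft}\le N_i^{-\alpha_0+o(1)}$. Any $\alpha<\alpha_0$ with $(1/2+\epsilon)\alpha>\theta\alpha_0$ proves (b). $\square$

## C PROOF OF THEOREM 3

### C.1 HISTOGRAM UPPER BOUND

Lemma 2 gives $V(\Pi)\le(Nh^d)^{-1/2}=O(h^\beta)$. Let $f=f_P$, and let $W$ be the union of the cubes on which $f$ takes both signs. By (1), Lemma 1 and the density bound, it suffices to show that $\int_W|f|\,ds=O(h^\beta)$.

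Every cube in $W$ contains a zero of $f$, which settles the case $\beta\le1$. For $\beta>1$, put
$$\gamma(s)=|\nabla f(s)|,\qquad\rho(s)=\big(\gamma(s)/(4L)\big)^{1/(\beta-1)}\le1 .$$
Taylor's formula gives $|f(s)|\le\sqrt d\,h\gamma(s)+L(\sqrt d\,h)^\beta$ on $W$. At points with $\rho(s)\le h$, this bound is $O(h^\beta)$. On the remaining set $W'\subset W$, it is $O(h\gamma(s))$.

By the Vitali covering lemma, there are points $s_i\in W'$ whose balls of radius $\rho_i=\rho(s_i)$ cover $W'$, while the concentric balls of radius $\rho_i/5$ are disjoint. In particular, $\sum_i\rho_i^d=O(1)$.

Write $\gamma_i=\gamma(s_i)$, and intersect the $i$th ball with $[0,1]^d$. On this convex set, $|\nabla f-\nabla f(s_i)|\le\gamma_i/4$. Hence its points in $W'$ satisfy $|f|=O(h\gamma_i)$, while the derivative of $f$ in the direction of $\nabla f(s_i)$ is at least $3\gamma_i/4$. Each line in that direction therefore meets these points in a set of length $O(h)$. By Fubini's theorem, the contribution of the ball to $\int_{W'}|f|\,ds$ is at most a constant times
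$$h\gamma_i\cdot h\rho_i^{d-1}=4Lh^2\rho_i^{\beta-2}\rho_i^d\le4Lh^\beta\rho_i^d .$$
The last step uses $\rho_i>h$ and $\beta\le2$. Summing over $i$ proves (a).

### C.2 LOWER BOUND FOR CONVEX ESTIMATORS

Fix a smooth nonzero $\psi$, compactly supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$. Let $z_j$ be the lower corners of the grid cubes of side $h$. For signs $\sigma_j$, put
$$f_\sigma(s)=ah^\beta\sum_j\sigma_j\,\psi\big((s-z_j)/h\big).$$
For a sufficiently small constant $a\in(0,1/4]$, every noiseless model $\hat Y=1/2+f_\sigma(S)$ lies in $\mathcal P_\beta$. All these models have GDP $\Delta_1=ah^\beta\|\psi\|_1$. We realize their predictions as conditional means of fair coins.

Write $\mathbf S=(S_1,\dots,S_N)$, and let $N_j$ count the samples in cube $j$. By the Chernoff bound, the event $\mathcal E=\{\max_jN_j\le2Nh^d\}$ has probability at least $1-h^{-d}e^{-Nh^d/3}$, which tends to one.

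Attach a sign $\varepsilon_n$ to each sample, independently of $\mathbf S$. Let $\sigma_j$ be the majority sign in cube $j$, with ties broken by independent fair coins. The $\sigma_j$ are independent and uniform, and they are independent of $\mathbf S$. If $S_n$ lies in cube $j$, symmetry and Khintchine's inequality (8) below give
$$\mathbb E[\varepsilon_n\mid\mathbf S,\sigma]=\kappa(N_j)\sigma_j,\qquad\kappa(k):=\frac{\mathbb E|\varepsilon_1+\dots+\varepsilon_k|}k\ge(2k)^{-1/2}.$$
On $\mathcal E$ we have $\kappa(N_j)\ge h^\beta/2$, because $Nh^{2\beta+d}\le1$. So the numbers
$$t_n=2ah^\beta\,\psi\big((S_n-z_j)/h\big)/\kappa(N_j)$$
lie in $[-1,1]$ on $\mathcal E$. Off $\mathcal E$, set $t_n=0$.

Given $\mathbf S$, draw further independent signs $\xi_n$ with means $t_n$, and put $\hat Y_n=(1+\xi_n\varepsilon_n)/2$. The pairs $(S_n,\hat Y_n)$ form a sample from the fair coin. On $\mathcal E$, however,
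$$\mathbb E[\hat Y_n\mid\mathbf S,\sigma]=\tfrac12+f_\sigma(S_n).$$
Conditional Jensen's inequality now gives
$$\Delta_1\Pr(\mathcal E)-\sqrt{Err(T)}\le\mathbb E\Big[\mathbf 1_{\mathcal E}\,T\big(\mathbf S,(\tfrac12+f_\sigma(S_n))_n\big)\Big]\le\mathbb E\big[\mathbf 1_{\mathcal E}\,T(\mathbf S,(\hat Y_n)_n)\big]\le\sqrt{Err(T)}.$$
Thus $Err(T)\ge\Delta_1^2\Pr(\mathcal E)^2/4$, which proves (b). $\square$

## D PROOF OF THEOREM 4

Fix a grouping $w$. Let $f_{j,t}(s)=a\cos2\pi(s_j-t)$ and $B=\sup_{j,t}B_w(f_{j,t})$. Write
$$\int w_g(s)e^{2\pi is_j}\,ds=R_{g,j}\,e^{2\pi i\theta_{g,j}},\qquad R_{g,j}\ge0 .$$
Then $R_{g,j}=\int w_g(s)\cos2\pi(s_j-\theta_{g,j})\,ds$. The average of $|\langle w_g,f_{j,t}\rangle|$ over $t$ is $2aR_{g,j}/\pi$, and $\|f_{j,t}\|_1=2a/\pi$. Averaging $B_w(f_{j,t})$ over $t$ and $j$ gives
$$B\ge\frac{2a}{\pi d}\iint w_g(s)\sum_j\big(1-\cos2\pi(s_j-\theta_{g,j})\big)\,ds\,d\nu\ge\frac{16a}{\pi d}\iint w_g(s)\operatorname{dist}(s,\theta_g)^2\,ds\,d\nu ,$$
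where $\operatorname{dist}$ is Euclidean distance on the torus. In particular, $B>0$.

Let $U_g$ be the torus ball around $\theta_g$ of radius $\rho=\sqrt{\pi dB/(8a)}$. Markov's inequality gives $\int\langle w_g,\mathbf 1_{U_g}\rangle\,d\nu\ge1/2$. By Lemma 2,
$$V(w)\ge\tfrac12\big(1+N(2\rho)^d\big)^{-1/2}.$$
So either $B\ge N^{-2/(4+d)}$ or $V(w)\ge c(a,d)N^{-2/(4+d)}$. Since $N^{-1/2}=o(N^{-2/(4+d)})$, Lemma 1 completes the proof. $\square$

## E PROOF OF LEMMAS

### E.1 PROOF OF LEMMA 1

Let $Z=\hat\Delta_w-\Delta(P)+B_w(f_P)$. The triangle inequality gives
$$|Z|\le\int\Big|\frac1N\sum_nw_g(S_n)(\hat Y_n-m_{avg})-\langle w_g,f_P\rangle\Big|\,d\nu+|\bar Y-m_{avg}| .$$
Each summand has mean $\langle w_g,f_P\rangle$. By symmetrization and Lemma 2,
$$\mathbb E|Z|\le2V(w)+N^{-1/2}\le3V(w).$$
Changing one observation changes $\hat\Delta_w$ by at most $3/N$. The Efron–Stein inequality therefore gives $\operatorname{Var}\hat\Delta_w\le9/N$. Hence $Err(\hat\Delta_w)^{1/2}\le\sup_PB_w(f_P)+6V(w)$, which proves the upper bound.

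Conversely, the bound on $\mathbb E|Z|$ gives $B_w(f_P)\le Err(\hat\Delta_w)^{1/2}+3V(w)$. It remains to bound $V(w)$. Khintchine's inequality (Szarek, 1976) states that
$$\mathbb E\Big|\sum_na_n\varepsilon_n\Big|\ge\Big(\frac12\sum_na_n^2\Big)^{1/2}.\tag{8}$$
Under the fair coin, $\Delta=0$ and $\hat Y_n=(1+\varepsilon_n)/2$. Therefore
$$Err(\hat\Delta_w)^{1/2}\ge\mathbb E\hat\Delta_w\ge\frac{V(w)}{2\sqrt2}-\mathbb E\big|\bar Y-\tfrac12\big|\ge\frac{V(w)}{2\sqrt2}-\frac1{2\sqrt N}.\qquad\square$$

### E.2 PROOF OF LEMMA 2

For the first claim, apply $N^{-1/2}\|a\|_{\ell_1}\le\|a\|_{\ell_2}\le\|a\|_{\ell_1}$ to $a=(w_g(S_n))_n$ and integrate over $g$.

Let $N_U$ denote the number of samples in a set $U$. A partition with $K$ cells has $V=N^{-1}\mathbb E\sum_C\sqrt{N_C}\le\sqrt{K/N}$ by Cauchy–Schwarz.

For the last claim, Cauchy–Schwarz gives
$$\Big(\sum_nw_g(S_n)^2\Big)^{1/2}\ge\sum_{n:\,S_n\in U_g}\frac{w_g(S_n)}{\sqrt{N_{U_g}}}.$$
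Conditionally on any value of $S_n$ in $U_g$, the count $N_{U_g}$ has mean at most $1+N\mu(U_g)$. Apply Jensen's inequality to $x\mapsto x^{-1/2}$, sum over $n$, and integrate over $g$. $\square$

## F FUTURE WORKS

Three questions remain open. (1) Theorem 1 uses atomlessness in the purification step. Does the same exponent hold for attributes with atoms? (2) For each fixed $\alpha$, how large can $Err_{hard}$ be when $Err_{soft}=N^{-\alpha}$? Our examples approach the square-root law only as $\alpha\to0$. (3) The partition in Theorem 1 depends on $\mu$ and is obtained nonconstructively. Can it be computed efficiently for structured groupings?
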